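# Composite Objective Mirror Descent with Preset Step Sizes Is Not Universal

Claude

*Autonomous unpublished manuscript*

**Abstract**

For online convex optimization over symmetric sets, mirror descent with a suitable mirror map is known to be nearly minimax optimal. We show that this fails for composite objective mirror descent (COMID), which handles a fixed, known regularizer. For every sufficiently large $d$ divisible by four, we construct a regularizer on the cube $[-1,1]^d$ for which, with $\ell_1$-bounded gradients and $T\ge d$ rounds, the minimax regret is $O(\sqrt T+d\log T)$. Yet COMID has worst-case regret at least of order $\sqrt{dT}$ for every fixed mirror map, every starting point, and every step-size sequence chosen in advance. We also determine how large the gap can be. If the domain lies in the unit ball of a norm, the losses are 1-Lipschitz, the regularizer is $\frac12$-Lipschitz, and the minimax regret is $V$, then some instance of COMID has regret $O(\min\{VT^{1/3},\sqrt{VT}\})$. Over this class of problems, the bound is tight up to a factor $O(\log T)$.

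## 1 Introduction and Problem Statement

In regularized online learning, a learner picks points $w_t$ in a convex set $\Omega\subset\mathbb R^d$ and pays $f_t(w_t)+r(w_t)$. The convex loss $f_t$ is revealed after each choice, while the convex regularizer $r$ is known from the start. The regret against $u\in\Omega$ is

$$R(T,u)=\sum_{t=1}^T\big[f_t(w_t)+r(w_t)-f_t(u)-r(u)\big].\tag{1}$$

The COMID algorithm of Duchi, Shalev-Shwartz, Singer and Tewari (2010) takes a subgradient $g_t\in\partial f_t(w_t)$ and sets

$$w_{t+1}=\operatorname*{argmin}_{w\in\Omega}\ \eta_t\langle g_t,w\rangle+B_\psi(w,w_t)+\eta_t r(w),\tag{2}$$

where $B_\psi$ is the Bregman divergence of a mirror map $\psi$.

Duchi et al. prove two kinds of regret bound. Their $O(\sqrt T)$ bound says that the regularizer does no harm. Their $O(\log T)$ bound says that it helps when it is strongly convex relative to $\psi$. A regularizer can also make a problem much easier without being strongly convex. One may therefore hope that a sharper analysis, with $\psi$ and the step sizes tailored to $r$, would always come close to the best possible regret. For $r=0$ and symmetric sets, this is the universality theorem of Srebro, Sridharan and Tewari (2011).

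We show that no such analysis exists. Let $V_T$ be the minimax regret of a problem. Let $C_T$ be the best worst-case regret of Eq. (2) over all mirror maps, starting points and step-size sequences. These may depend on $r$, $\Omega$ and $T$, but are chosen before the losses are seen. We prove the following for sufficiently large $d$ and $T$.

* On the cube in dimension $d$ divisible by four, with $\ell_1$-bounded gradients, there is a regularizer with $V_T=O(\sqrt T+d\log T)$ and $C_T=\Theta(\sqrt{dT})$ for all $T\ge d$. The general bound of Duchi et al. is then the best that COMID can do, although it is far from minimax.
* The logarithmic bound is fragile. Changing a smooth, strongly convex regularizer by $O(1/T)$ in the uniform norm can raise $C_T$ by a factor of order $T^{1/3}/\log T$.
* If $\Omega$ lies in the unit ball of a norm, the losses are 1-Lipschitz and $r$ is $\frac12$-Lipschitz, then $C_T=O(\min\{V_TT^{1/3},\sqrt{V_TT}\})$. This whole trade-off is attained up to a factor $O(\log T)$.

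The main difficulty is that $\psi$ may imitate $r$, kinks included. We build a regularizer that is almost strongly convex but nearly flat along the sides of many slightly twisted squares. A fixed-point argument shows that any mirror map with low regret must also be nearly flat along these sides. An averaging identity among the corners then forces it to be too flat in some coordinate direction, where the adversary can make the iterates oscillate.

After reviewing related work and fixing notation, we construct the regularizer in Section 4. Section 5 proves the lower bound and Section 6 the upper bound. Section 7 derives the three statements above.

## 2 Related Work

The closest positive results concern $r=0$. Srebro et al. (2011) show that, for centrally symmetric domains and gradient sets, mirror descent attains the minimax rate up to logarithmic factors. Gatmiry, Schneider and Jegelka (2024) obtain the asymptotic coefficient of $\sqrt T$ up to a universal constant with follow-the-regularized-leader. Both build on the construction of uniformly convex functions from martingale inequalities due to Pisier (1975). Section 6 adapts this idea to a fixed regularizer. Our hard examples also have symmetric domains and gradient sets, so the failure is caused by $r$.

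Several papers separate mirror descent from dual averaging (Nesterov, 2009; Xiao, 2010). McMahan (2017) explains that COMID effectively linearizes past copies of $r$, and illustrates the effect on a one-dimensional example. Orabona and Pál (2018) show that decreasing step sizes can give linear regret for the Euclidean and entropic maps when the Bregman divergence is unbounded. Fang et al. (2022) repair this by changing the update, also for composite losses. Amir et al. (2020) give a separation for the entropic map under corrupted stochastic losses. The conflict between decreasing steps and large divergences identified in this line of work also underlies our example.

Other lower bounds compare mirror maps with one another. Levy and Duchi (2019) show that quadratic maps can be polynomially suboptimal. Gupta, Moondra and Singh (2026) separate block-norm maps from both the Euclidean and the entropic geometry.

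All of these lower bounds concern particular mirror maps or families of maps. To our knowledge, ours is the first polynomial gap between COMID and the minimax regularized regret that holds for all mirror maps and all preset step sizes, even when the horizon is known.

## 3 Notation and Setting

A *problem* consists of a norm $\|\cdot\|$ on $\mathbb R^d$, a compact convex set $\Omega$, a convex function $r:\mathbb R^d\to\mathbb R$, and a bound $G$ on the dual norms $\|g_t\|_*$. We write $r'(w)$ for a subgradient of $r$, $[a]_+=\max\{a,0\}$, and

$$B_\psi(u,w)=\psi(u)-\psi(w)-\langle\nabla\psi(w),u-w\rangle .$$

A *mirror map* is any function $\psi$ that is continuously differentiable and strictly convex on $\Omega$. The symbols $O$, $\Theta$, $\lesssim$ and $\gtrsim$ hide only absolute constants, and $T\ge2$ throughout.

The value $V_T$ is the infimum, over deterministic algorithms, of the supremum of Eq. (1) over losses and comparators. The value $C_T$ is the same infimum restricted to Eq. (2), with any mirror map, any $w_1\in\Omega$ and any positive numbers $\eta_1,\dots,\eta_T$. The step sizes need not be monotone.

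A problem is *normalized* if $G=1$, $\Omega$ lies in the unit ball, and $r$ is $\frac12$-Lipschitz on $\Omega$. For $a,b>0$, the rescaling

$$(\Omega,\ r,\ G)\ \mapsto\ (a\Omega,\ b\,r(\cdot/a),\ bG/a)\tag{3}$$

multiplies both $V_T$ and $C_T$ by $b$.

Our adversaries use linear losses $f_t=\langle g_t,\cdot\rangle$, and we rely on two elementary facts. First, suppose $\|r'(u)\|_*\le G$. Then a worst-case bound on $R(T,u)$ also bounds $R(t,u)$ for $t\le T$, because the adversary can finish the game with the gradient $-r'(u)$, which gives nonnegative regret in each round. Second, suppose $w_t=p$, and let $\nu$ belong to the normal cone of $\Omega$ at a point $q$. The optimality condition for Eq. (2) shows that

$$g_t=-r'(q)-\nu+\frac{\nabla\psi(p)-\nabla\psi(q)}{\eta_t}\qquad\text{forces}\qquad w_{t+1}=q.\tag{4}$$

We take $\nu=0$ unless stated otherwise.

## 4 A Regularizer with Small Minimax Regret

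Let $d=2n$ with $n$ even, and let $10^{11}\le N\le d$. We make no attempt to optimize constants. In this section and the next,

$$\|w\|=\max\{\|w\|_2,\sqrt N\|w\|_\infty\},\qquad \Omega=\{w:\|w\|\le4\},\qquad G=10^4,\qquad \lambda=\frac1N-\frac1d .$$

Thus $\|w\|_2\le\|w\|\le\sqrt N\|w\|_2$ and $\|g\|_*\le\|g\|_2$. We identify $\mathbb R^d$ with $\mathbb C^n$. The inner product remains the real one, and $\|\cdot\|_\infty$ refers to the $d$ real coordinates.

Put $\beta=1-2/n$, and let $\delta\in(0,\frac12)$ solve $2\delta(1-\delta)=1-\beta^2$. Then $\delta\le4/n$, and

$$\omega=\big((1-\delta)+\mathrm i\delta\big)/\beta$$

has modulus one. Call $z\in\{\pm n^{-1/2}\}^n$ even or odd according to its number of negative entries. The *even vertices* are the points $\mathrm i^kz$ with $z$ even, and the *odd vertices* are the points $\mathrm i^k\omega z$ with $z$ odd, where $k\in\{0,1,2,3\}$. Let $\mathcal X$ be the set of all vertices. Every vertex has $\|x\|_2=1$ and $\|x\|\le\sqrt2$.

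For an even vertex $x$, let $x^+=\mathrm ix$, and obtain $x^{(j)}$ by negating the $j$th complex entry of $\omega x$. For an odd vertex $x$, let $x^+=-\mathrm ix$, and obtain $x^{(j)}$ by negating the $j$th complex entry of $\bar\omega x$. The maps $x\mapsto x^+$ and $x\mapsto x^{(j)}$ permute $\mathcal X$, and the latter exchanges even and odd vertices. Since $\beta\omega=(1-\delta)+\mathrm i\delta$, we have the averaging identity

$$\frac1n\sum_{j=1}^n x^{(j)}=(1-\delta)x+\delta x^+ .\tag{5}$$

An *edge* is a segment $E_x=[x,\mathrm ix]$ with $x\in\mathcal X$. In particular, $[x,x^+]$ is always an edge. Let $m_x=(1+\mathrm i)x/2$ be the midpoint of $E_x$, and let $L_x$ be the line containing $E_x$. With Euclidean distances, define

$$Q_x(w)=2\langle m_x,w\rangle+\tfrac14\big[\operatorname{dist}(w,L_x)^2-2\delta\big]_+,\qquad r(w)=\max_{x\in\mathcal X}Q_x(w)+\lambda\|w\|_2^2 .\tag{6}$$

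We also use the companion function

$$\tilde r(w)=\max_{x\in\mathcal X}\Big\{2\langle m_x,w\rangle+\tfrac14\operatorname{dist}(w,L_x)^2\Big\}+\frac1N\|w\|_2^2 .$$

Both functions are convex, and both are nonnegative because $\mathcal X=-\mathcal X$. On $\Omega$, their subgradients have Euclidean norm at most $\sqrt2+\frac52+\frac8N<5$, and

$$0\le\tilde r-r\le\frac\delta2+\frac{16}d\le\frac{20}d .\tag{7}$$

We first show that each $Q_x$ attains the maximum in Eq. (6) along its whole edge, including the endpoints.

**Lemma 1** *For every vertex $x$, we have $Q_x=1$ on $E_x$ and $Q_x\le1$ on the convex hull of $\mathcal X$.*

**Proof:** The edge $E_x$ is orthogonal to $m_x$, and $\|m_x\|_2^2=\frac12$. This gives the first claim.

For the second, it suffices by convexity to consider a vertex $x'$. Let $z,z'$ be sign vectors underlying $x,x'$, and put $a=\langle x',x\rangle$ and $b=\langle x',\mathrm ix\rangle$. If the two vertices have the same parity, then $a+\mathrm ib=\mathrm i^k\langle z,z'\rangle$ for some $k$. Otherwise $a+\mathrm ib=\mathrm i^k\omega^{\pm1}\langle z,z'\rangle$. In that case $z'\ne\pm z$, because $n$ is even, so $|\langle z,z'\rangle|\le\beta$. In both cases,

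$$|a|+|b|\le1\qquad\text{and}\qquad|ab|\le\delta .$$

With $s=a+b=2\langle m_x,x'\rangle$, we get

$$\operatorname{dist}(x',L_x)^2=\tfrac32-s-\tfrac12(a-b)^2=\tfrac12(1-s)(3+s)+2ab\le2(1-s)+2\delta .$$

Hence $Q_x(x')\le s+\frac12(1-s)\le1$. ■

It follows that $r$ is nearly affine on a thin body around each edge.

**Lemma 2** *Let $\lambda\le\rho\le\frac14$ with $\rho>0$. Let $E$ be an edge with midpoint $m$, and put $K=\operatorname{conv}(E\cup\{w:\|w-m\|\le\rho\})$. At every $w\in K$ there is a subgradient with $\|r'(w)-2m\|_2\le14\rho$.*

**Proof:** We have $\|w\|_2\le1$ on $K$, so the last term of Eq. (6) contributes at most $2\rho$. It remains to find a subgradient of $\max_xQ_x$ within $12\rho$ of $2m$. For $w\in E$, Lemma 1 shows that $2m$ itself is one.

Otherwise, write $w=(1-\tau)p+\tau(m+h)$ with $p\in E$, $\tau\in(0,1]$ and $\|h\|_2\le\rho$. Let $Q_{x'}$ attain the maximum at $w$, and put $m'=m_{x'}$ and $\Delta=\|m-m'\|_2$. By Lemma 1 and convexity,

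$$1+2\tau\langle m,h\rangle=2\langle m,w\rangle\le Q_{x'}(w)\le1-\tau+\tau Q_{x'}(m+h).$$

Since $2\langle m',m\rangle=1-\Delta^2$, this yields

$$1+2\langle m,h\rangle\le Q_{x'}(m+h)\le1-\Delta^2+2\langle m',h\rangle+\tfrac14(\Delta+\rho)^2 .$$

So $\Delta^2\le2\Delta\rho+\frac14(\Delta+\rho)^2$, which forces $\Delta\le4\rho$.

The point $w$ is within $\rho$ of a point $(1+\mathrm is)m\in E$ with $|s|\le1$, and $(1+\mathrm is)m'\in L_{x'}$. Therefore $\operatorname{dist}(w,L_{x'})\le\rho+\sqrt2\Delta\le7\rho$. Any subgradient of $Q_{x'}$ at $w$ is thus within $2\Delta+\frac72\rho\le12\rho$ of $2m$. ■

The problem is easy for a variant of dual averaging.

**Theorem 3** *Let $k=\lceil\sqrt{NTd}\,\rceil$. From any $w_1\in\Omega$, the update*

$$w_{t+1}=\operatorname*{argmin}_{w\in\Omega}\ \sum_{s\le t}\langle g_s,w\rangle+t\,r(w)+\min\{t,k\}\big(\tilde r(w)-r(w)\big)$$

*has regret $O(N\log T+\sqrt{NT/d})$. In particular, $V_T$ obeys this bound.*

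**Proof:** Write $h=\alpha e+h_\perp$, where $e$ is a Euclidean unit vector along $L_x$ and $h_\perp\perp e$. The complex entries of $e$ have modulus $n^{-1/2}$, so $\|e\|\le\sqrt2$ and $\|h\|^2\le4\alpha^2+2N\|h_\perp\|_2^2$. The Hessian form of $\frac14\operatorname{dist}(\cdot,L_x)^2+\frac1N\|\cdot\|_2^2$ is therefore

$$\tfrac12\|h_\perp\|_2^2+\tfrac2N\|h\|_2^2\ \ge\ \tfrac1{4N}\|h\|^2 .$$

Taking a maximum preserves strong convexity, so $\tilde r$ is $\frac1{4N}$-strongly convex with respect to $\|\cdot\|$.

Let $\phi_t=\langle g_t,\cdot\rangle+\tilde r$ for $t\le k$, and $\phi_t=\langle g_t,\cdot\rangle+r$ for $t>k$. The update minimizes $\sum_{s\le t}\phi_s$, which is strongly convex with modulus $\mu_t=\min\{t,k\}/(4N)$. Since $w_t$ minimizes the preceding sum,

$$\tfrac{\mu_t}2\|w_t-w_{t+1}\|^2\le\phi_t(w_t)-\phi_t(w_{t+1})\le(G+5)\|w_t-w_{t+1}\| .$$

Hence $\phi_t(w_t)-\phi_t(w_{t+1})\le2(G+5)^2/\mu_t$. The be-the-leader inequality (Kalai and Vempala, 2005) gives $\sum_t\phi_t(w_{t+1})\le\sum_t\phi_t(u)$. So the regret on the $\phi_t$ is $O(N\log T+NT/k)$. By Eq. (7), replacing $\tilde r$ by $r$ adds at most $20k/d$. ■

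## 5 A Lower Bound for Every Mirror Map

We keep the problem of Section 4 and assume

$$T\ge d\qquad\text{and}\qquad\lambda\le\rho:=10^{-7}\sqrt{N/T}.\tag{8}$$

Fix $\psi$, $w_1$ and $\eta_1,\dots,\eta_T$. The four lemmas below are proved under the following hypothesis, which we then refute:

$$R(T,u)\le\rho T\quad\text{for all }u\in\Omega\text{ and all linear losses with }\|g_t\|_*\le G.\tag{H}$$

Let $t_0=\lceil\rho T/G\rceil$. Since $\rho T\ge10^{-7}N\ge G$, we have $t_0\le2\rho T/G\le T/10$. Let $\eta$ be the $\lceil T/10\rceil$-th smallest of $\eta_{t_0+1},\dots,\eta_T$. Among the rounds after $t_0$, at least $T/10$ have $\eta_t\le\eta$, and fewer than $T/10$ have $\eta_t<\eta$.

The first lemma says that low regret lets the adversary position the iterate exactly, at little cost.

**Lemma 4** *For every $p$ with $\|p\|\le2$, there are admissible $g_1,\dots,g_{t_0}$ such that $w_{t_0+1}=p$ and $R(t_0,u)\ge-32\rho T$ for all $u\in\Omega$.*

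**Proof:** Let $W(g)$ be the value of $w_{t_0+1}$ when every gradient equals $g$. The minimizers in Eq. (2) are unique, so $W$ is continuous. Suppose that $W(g)\ne p$ whenever $\|g\|_*\le G$. By Brouwer's theorem, the map

$$g\mapsto G\,\frac{W(g)-p}{\|W(g)-p\|_*}$$

has a fixed point $g$. It satisfies $\|g\|_*=G$ and $\langle g,W(g)\rangle>\langle g,p\rangle\ge-2G$.

Choose $u\in\Omega$ with $\langle g,u\rangle=-4G$. By Eq. (2), the values $\langle g,w_t\rangle+r(w_t)$ are nonincreasing. Also, $r$ varies by at most $40$ on $\Omega$. Each of the first $t_0$ rounds therefore has regret at least $2G-40>G$ against $u$. Since $Gt_0\ge\rho T$, this contradicts (H).

So $W(g)=p$ for some admissible $g$. Every round has regret at least $-8(G+5)\ge-16G$ against any comparator, which gives the second claim. ■

Next we use the rounds with small steps to transfer flatness from $r$ to $\psi$.

**Lemma 5** *If $x$ and $x'$ are the two endpoints of an edge, in either order, then $B_\psi(x',x)\le H:=24000\,\eta\rho T$.*

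**Proof:** Take $m$, $K$ and the subgradients $r'$ from Lemma 2. The body $K$ is symmetric about $m$, lies in the interior of $\Omega$, and has Euclidean diameter at most $2$. Let $|\cdot|_K$ be the norm with unit ball $K-m$. Then $|h|_K\le\|h\|/\rho$.

For each $v$ with $|v-m|_K\le\frac12$, define the convex function

$$\phi_v(w)=3000\rho\cdot\inf\{s>0:w-v\in s(K-v)\}.$$

It is jointly continuous in $(v,w)$, it vanishes at $v$, and $\{\phi_v\le3000\rho\}=K$. Because $\frac12(K-m)\subset K-v\subset\frac32(K-m)$, we have

$$\phi_v(w)\ge2000\rho\,|w-v|_K,\qquad|\langle\xi,h\rangle|\le6000\rho\,|h|_K\quad\text{for all }\xi\in\partial\phi_v(w).\tag{9}$$

In particular, $\|\xi\|_*\le6000$.

Use Lemma 4 to reach $w_{t_0+1}=x$. Let $I=\{t>t_0:\eta_t\le\eta\}$, and prescribe the remaining iterates by

$$w_{t+1}=\operatorname*{argmin}_{w\in\Omega}\ B_\psi(w,w_t)+\eta_t\phi_v(w)\quad(t\in I),\qquad w_{t+1}=w_t\quad(t\notin I).$$

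The values $\phi_v(w_t)$ are nonincreasing, so these iterates stay in $K$. Put $\xi_t=(\nabla\psi(w_t)-\nabla\psi(w_{t+1}))/\eta_t$. Then $\xi_t\in\partial\phi_v(w_{t+1})$ for $t\in I$, and $\xi_t=0$ otherwise. By Eq. (4), the admissible gradients $g_t=\xi_t-r'(w_{t+1})$ make COMID follow the prescribed path.

By convexity of $r$ and Lemma 2, the regret against $v$ in a round $t>t_0$ is at least

$$\langle\xi_t,w_t-v\rangle+\langle r'(v)-r'(w_{t+1}),w_t-v\rangle\ \ge\ \langle\xi_t,w_t-v\rangle-56\rho .$$

For $t\in I$, monotonicity of $\nabla\psi$ gives

$$\langle\xi_t,w_t-v\rangle\ge\langle\xi_t,w_{t+1}-v\rangle\ge\phi_v(w_{t+1})\ge\phi_v(w_{T+1}).$$

Write $W(v)=w_{T+1}$. Hypothesis (H) and Eq. (9) now imply

$$\frac T{10}\cdot2000\rho\,|W(v)-v|_K\le(1+32+56)\rho T,$$

so $|W(v)-v|_K<\frac12$.

The continuous map $v\mapsto m+v-W(v)$ therefore sends $\{v:|v-m|_K\le\frac12\}$ into itself. At a fixed point we have $W(v)=m$, and so $\nabla\psi(x)-\nabla\psi(m)=\sum_{t\in I}\eta_t\xi_t$. Since $|x-x'|_K\le2$, Eq. (9) gives

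$$\langle\nabla\psi(x)-\nabla\psi(m),x-x'\rangle\le12000\,\eta\rho T .$$

Adding the same inequality with $x$ and $x'$ exchanged yields $B_\psi(x',x)+B_\psi(x,x')\le H$. ■

The identity in Eq. (5) turns flatness along the edges into flatness along a segment that is almost parallel to a coordinate axis.

**Lemma 6** *There are a segment $[c-a,c+a]\subset\operatorname{conv}\mathcal X$ and a vector $\ell=\pm\sqrt Ne_l$, with $e_l$ a standard basis vector of $\mathbb R^d$, that have the following properties. If $P$ sets coordinate $l$ to zero and $\sigma=\langle\ell,a\rangle$, then*

$$\sigma\ge\tfrac18\sqrt{N/T},\qquad\|Pa\|\le\sigma/80,\qquad B_\psi(c\pm a,c)\le\eta\sigma/4 .$$

**Proof:** Let $y_x=(1-\delta)x+\delta x^+$. By convexity and Lemma 5,

$$\psi(y_x)\ge\psi(x)+\delta\langle\nabla\psi(x),x^+-x\rangle\ge(1-\delta)\psi(x)+\delta\psi(x^+)-\delta H .$$

Draw $x\in\mathcal X$ and $j\in\{1,\dots,n\}$ uniformly and independently. Then $x$, $x^+$ and $x^{(j)}$ are all uniform on $\mathcal X$. By Eq. (5),

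$$\mathbb E\,B_\psi(x^{(j)},y_x)=\mathbb E\big[\psi(x^{(j)})-\psi(y_x)\big]\le\delta H .$$

Half of the vertices are odd. So some odd $x=\mathrm i^k\omega z$ and some $j$ satisfy $B_\psi(x^{(j)},y_x)\le2\delta H$.

Put $b=x^{(j)}-y_x$. Here $y_x=\beta\,\mathrm i^kz$. The $j$th complex entry of $b$ is thus $-\mathrm i^k(1+\beta)z_j$, which occupies a single real coordinate $l$. The other entries have total Euclidean norm at most $2/n$. For the appropriate sign of $\ell$,

$$\langle\ell,b\rangle\ge\sqrt{N/n},\qquad\|Pb\|\le2\sqrt N/n\le\langle\ell,b\rangle/80 .$$

The convex function $\varphi(s)=\psi(y_x+sb)$ satisfies $\varphi'(\frac12)-\varphi'(0)\le2B_\psi(x^{(j)},y_x)\le4\delta H$. Split $[0,\frac12]$ into $M=\lceil\sqrt{T/n}\,\rceil\le2\sqrt{T/n}$ equal intervals. On one of them, $\varphi'$ increases by at most $4\delta H/M$.

Let $[c-a,c+a]$ be the corresponding segment, so that $a=b/(4M)$. The first two claims follow. For the third,

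$$B_\psi(c\pm a,c)\le\frac{\delta H}{M^2}\le\frac{4H}T=96000\,\eta\rho\le\frac{\eta\sigma}4,$$

because $\rho\le8\cdot10^{-7}\sigma$. ■

The rounds with large steps can exploit this segment. Some care is needed because consecutive step sizes may differ by arbitrary factors.

**Lemma 7** *Suppose $w_t=c$ and $\eta_t,\eta_{t+1},\eta_{t+2}\ge\eta$. Then there are admissible $g_t,g_{t+1},g_{t+2}$ such that $w_{t+3}=c$ and these three rounds have total regret at least $\sigma/8$ against $c$.*

**Proof:** For a sign $\epsilon$, a number $\Lambda\in[10,40]$ and $s\ge\eta$, define

$$\phi(w)=\Lambda\|P(w-c)\|-\epsilon\langle\ell,w-c\rangle,\qquad q(\epsilon,\Lambda,s)=\operatorname*{argmin}_{w\in\Omega}\ B_\psi(w,c)+s\phi(w).$$

Write $q$ for this point and $h=q-c$. Comparing $q$ with $c+\epsilon a$ and using Lemma 6 gives

$$\epsilon\langle\ell,h\rangle-\Lambda\|Ph\|\ge\sigma/4 .\tag{10}$$

Thus $0<\epsilon\langle\ell,h\rangle\le\|h\|<6$ and $\|Ph\|<0.6$. Since $\|c\|_2\le1$ and $\|c\|\le\sqrt2$, the only constraint of $\Omega$ that can be active at $q$ is $\epsilon\langle\ell,w\rangle\le4$. The optimality condition therefore reads

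$$\nabla\psi(q)-\nabla\psi(c)=s(\alpha\epsilon\ell-\Lambda\zeta).\tag{11}$$

Here $\zeta$ is a subgradient of $\|P\cdot\|$ at $h$, and $\alpha\le1$, with $\alpha=1$ if $q$ is interior to $\Omega$. Pairing Eq. (11) with $h$ and using monotonicity of $\nabla\psi$ shows that $\alpha\ge0$. Hence $\|\nabla\psi(q)-\nabla\psi(c)\|_*\le41s$.

By Eq. (4), any round with step size at least $s$ can thus move the iterate from $c$ to $q$, or from $q$ to $c$. A round that starts at $c$ has zero regret against $c$. A round $t'$ that moves from $q$ to $c$ has regret at least

$$\langle\nabla\psi(q)-\nabla\psi(c),q-c\rangle/\eta_{t'}\ \ge\ 0.\tag{12}$$

Now fix $s=\min\{\eta_{t+1},\eta_{t+2}\}$ and $q=q(-1,10,s)$, with $\alpha$ and $\zeta$ as in Eq. (11).

*Case I: $q$ is interior and $s=\eta_{t+2}$.* Follow the path $c,c,q,c$. By Eqs. (10)–(12), the last round has regret at least $\sigma/4$.

*Case II: otherwise.* Then $q$ is on the boundary or $s=\eta_{t+1}$. Let $p=q(+1,40,\eta)$ and follow the path $c,p,q,c$. Only the middle round remains to be checked.

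Put $\theta=s/\eta_{t+1}\le1$ and $\nu=-(1-\theta\alpha)\ell$. If $q$ is on the boundary, then $\nu$ is normal to $\Omega$ at $q$. If $q$ is interior, then $\theta=\alpha=1$ and $\nu=0$. In either case Eq. (4) applies and gives

$$g_{t+1}=-r'(q)+\ell+10\theta\zeta+\frac{\nabla\psi(p)-\nabla\psi(c)}{\eta_{t+1}},\qquad\|g_{t+1}\|_*\le57 .$$

Let $h'=p-c$. The last term of $g_{t+1}$ has nonnegative inner product with $h'$, and $\|h'\|_2\le\|Ph'\|+\langle\ell,h'\rangle/\sqrt N$. The regret of the middle round is therefore at least

$$\langle\ell,h'\rangle-10\|Ph'\|-10\|h'\|_2\ \ge\ \tfrac12\big(\langle\ell,h'\rangle-40\|Ph'\|\big)\ \ge\ \sigma/8,$$

by Eq. (10) for $p$. ■

Combining the lemmas gives the lower bound.

**Theorem 8** *Let $d$ be divisible by four, let $10^{11}\le N\le d\le T$, and suppose $1/N-1/d\le10^{-7}\sqrt{N/T}$. Consider the problem of Section 4. For every mirror map, starting point and preset sequence of positive step sizes, there are linear losses on which COMID has regret greater than $10^{-7}\sqrt{NT}$.*

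**Proof:** Otherwise (H) holds. Take $c$ from Lemma 6, and use Lemma 4 to reach $w_{t_0+1}=c$. The remaining rounds contain at least $0.3T-1$ disjoint triples of consecutive rounds. Fewer than $T/10$ of these triples contain a step smaller than $\eta$, so at least $T/10$ contain none. Apply Lemma 7 to each of the latter. In all other rounds play $-r'(c)$, which keeps the iterate at $c$ with zero regret. Then

$$R(T,c)\ge\frac T{10}\cdot\frac\sigma8-32\rho T\ge\frac{\sqrt{NT}}{640}-32\rho T>\rho T,$$

contradicting (H). ■

Because the losses are linear, Theorem 8 also covers the implicit version of Eq. (2), in which $f_t$ is not linearized.

## 6 An Upper Bound for Normalized Problems

We now bound how far the best instance of COMID can be from minimax. Fix a normalized problem and a number $V>V_T$, and put $\kappa=2V/T$. Replacing $r$ by $\inf_{v\in\Omega}\{r(v)+\frac12\|\cdot-v\|\}$ changes nothing on $\Omega$, so we may assume $\|r'\|_*\le\frac12$ everywhere.

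A *dyadic martingale from $w$* is a finite sequence $W_0=w$, $W_j=W_{j-1}+\epsilon_jD_j$ $(1\le j\le k)$ with values in $\Omega$. The $\epsilon_j$ are independent uniform signs, and $D_j$ depends only on the earlier signs.

**Lemma 9** *Every dyadic martingale from $w$ satisfies*

$$\mathbb E\sum_j\big[\|D_j\|-\kappa\big]_+\le2V+2T\big(\mathbb E\,r(W_k)-r(w)\big).$$

**Proof:** Call step $j$ *long* if $\|D_j\|>\kappa$. Suppose first that every path has at most $T$ long steps. For each long step in turn, the adversary plays $-r'(w)-\frac12\epsilon_j\zeta_j$, where $\zeta_j$ is determined by $D_j$, $\|\zeta_j\|_*=1$ and $\langle\zeta_j,D_j\rangle=\|D_j\|$. In the remaining rounds it plays $-r'(w)$.

The learner chooses its point before seeing $\epsilon_j$, so its expected total loss is at least $T(r(w)-\langle r'(w),w\rangle)$. The comparator $W_k$ has expected total loss

$$T\big(\mathbb E\,r(W_k)-\langle r'(w),w\rangle\big)-\tfrac12\,\mathbb E\sum_{j\text{ long}}\|D_j\| .$$

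Some algorithm has regret at most $V$, so

$$\mathbb E\sum_{j\text{ long}}\|D_j\|\le2V+2T\big(\mathbb E\,r(W_k)-r(w)\big).$$

In general, cut the martingale after every $T$th long step. A path with $\tau$ long steps has at most $1+\tau/T$ pieces. Apply the last inequality to each piece, conditionally on its past, and add. The terms in $r$ telescope, and the constants contribute at most $2V+\kappa\,\mathbb E\tau$. Subtracting $\kappa\,\mathbb E\tau$ proves the claim. ■

We convert this inequality into a mirror map. Below, $B_r$ denotes the Bregman divergence of $r$ formed with any subgradient.

**Lemma 10** *Let $\mu=1/(768V)$. There is a smooth, strongly convex $\psi$ such that, for all $u,w\in\Omega$,*

$$\mu\|u-w\|^2-\frac{3V}{T^2}\le B_\psi(u,w)\le4\|u-w\|,\qquad B_r(u,w)\ge\mu\|u-w\|^2-\frac{11V}T .$$

**Proof:** Write $J_F(u,w)=\frac12F(u)+\frac12F(w)-F(\frac{u+w}2)$. For convex $F$ we have $B_F\ge2J_F$. Define

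$$F(w)=\inf\ \mathbb E\Big[r(W_k)-\frac1{2T}\sum_j\big[\|D_j\|-\kappa\big]_+\Big],$$

where the infimum is over dyadic martingales from $w$. By Lemma 9, $r-\kappa/2\le F\le r$ on $\Omega$. Joining martingales from $u$ and from $w$ by a first step from their midpoint gives

$$J_F(u,w)\ge\tfrac1{2T}\big[\tfrac12\|u-w\|-\kappa\big]_+ .$$

Being bounded and midpoint convex, $F$ is convex.

The function $\psi_0(w)=\inf_{v\in\Omega}\{F(v)+\|w-v\|\}$ is convex and 1-Lipschitz on $\mathbb R^d$. For $v,w\in\Omega$,

$$F(v)+\|w-v\|\ge r(w)-\tfrac\kappa2+\tfrac12\|w-v\| .$$

So on $\Omega$ we have $r-\kappa/2\le\psi_0\le r$, and the infimum may be restricted to $\|v-w\|\le\kappa$. Averaging near-minimizers for $u$ and $w$ then gives $J_{\psi_0}(u,w)\ge(\|u-w\|-4\kappa)/(4T)$.

Mollify $\psi_0$ and add a small multiple of $\|\cdot\|_2^2$. This produces a smooth, strongly convex $\psi$ with $|\psi-\psi_0|\le\kappa/(4T)$ and $\|\nabla\psi\|_*\le2$ on $\Omega$. Consequently, on $\Omega$,

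$$B_\psi(u,w)\le4\|u-w\|,\qquad|\psi-r|\le\kappa,\qquad J_\psi(u,w)\ge\frac{\|u-w\|-6\kappa}{4T}.$$

Let $s=\|u-w\|$, and let $\varphi$ be the restriction of $\psi$ to $[w,u]$, parametrized by length in the norm $\|\cdot\|$. The last inequality shows that $\varphi'$ increases by at least $1/(4T)$ on every interval of length $12\kappa$. Hence

$$2J_\psi(u,w)=\int_0^{s/2}\big(\varphi'(y+\tfrac s2)-\varphi'(y)\big)\,dy\ \ge\ \frac s{8T}\Big(\frac s{24\kappa}-1\Big)=2\mu s^2-\frac s{8T}\ \ge\ \mu s^2-\frac{3V}{T^2}.$$

Finally, $B_r\ge2J_r\ge2J_\psi-4\kappa$. ■

**Theorem 11** *Every normalized problem satisfies*

$$C_T\lesssim\min\big\{V_TT^{1/3},\ \sqrt{V_TT}\big\}.$$

**Proof:** Use $\psi$ from Lemma 10, and let $w_1$ minimize $r$ on $\Omega$. We follow Lemma 1 of Duchi et al. (2010), but keep the negative terms. The optimality condition for Eq. (2) and the three-point identity give

$$\begin{aligned}\langle g_t,w_t-u\rangle+r(w_{t+1})-r(u)\le{}&\frac{B_\psi(u,w_t)-B_\psi(u,w_{t+1})}{\eta_t}-B_r(u,w_{t+1})\\&+\|w_t-w_{t+1}\|-\frac{B_\psi(w_{t+1},w_t)}{\eta_t}.\end{aligned}$$

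Suppose the steps are nonincreasing and at least $1/T$. By Lemma 10, the second line is at most $\eta_t/(4\mu)+3V/T$. With $a_t=1/\eta_t-1/\eta_{t-1}$, the same lemma gives

$$a_tB_\psi(u,w_t)-B_r(u,w_t)\le\frac{4a_t^2}\mu+\frac{11V}T .$$

Summing, and using $r(w_1)\le r(w_{T+1})$, we obtain

$$R(T,u)\lesssim\frac{\operatorname{diam}\Omega}{\eta_1}+V\Big(1+\sum_{t=1}^T\eta_t+\sum_{t=2}^Ta_t^2\Big).\tag{13}$$

If an algorithm starts at $p$, the adversary can inflict regret $\frac12\|p-u\|$ against any $u$ in the first round. Hence $\operatorname{diam}\Omega\le\min\{2,4V\}$.

The choice $\eta_t=t^{-2/3}$ has $a_t\le t^{-1/3}$, so Eq. (13) is $O(VT^{1/3})$. If $V\le T$, the constant step $\eta_t=1/\sqrt{VT}$ gives $O(\sqrt{VT})$. If $V>T$, every algorithm has regret at most $3T\le3\sqrt{VT}$. Letting $V$ decrease to $V_T$ completes the proof. ■

## 7 Special Cases and Derived Bounds

We now choose the parameters $N$ and $d$ to obtain the statements announced in Section 1.

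### 7.1 The cube

When $N=d$, we have $\lambda=0$ and $\|w\|=\sqrt d\,\|w\|_\infty$. Eq. (8) then holds for every $T\ge d$, so one regularizer works for all these horizons.

**Corollary 12** *Let $d\ge10^{11}$ be divisible by four, let $\Omega=[-1,1]^d$, and require $\|g_t\|_1\le1$. There is a convex regularizer, $\frac12$-Lipschitz on $\Omega$ with respect to $\|\cdot\|_\infty$, such that for all $T\ge d$,*

$$V_T=O(\sqrt T+d\log T)\qquad\text{and}\qquad C_T=\Theta(\sqrt{dT}).$$

**Proof:** Apply Theorems 3 and 8 with $N=d$, multiply the variable by $\sqrt d/4$, and divide the losses and the regularizer by $4G$. This gives the bound on $V_T$ and the lower bound on $C_T$.

For the upper bound, take $\psi=\frac12\|\cdot\|_2^2$ and start at a minimizer of $r$. Since $\|g_t\|_2\le1$, Theorem 2 of Duchi et al. (2010) bounds the regret with constant step $\eta$ by $2d/\eta+\eta T/2$. Optimizing $\eta$ gives $2\sqrt{dT}$. ■

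For $d$ of order $\sqrt T$, the minimax regret is $O(\sqrt T\log T)$, while $C_T$ is of order $T^{3/4}$.

### 7.2 Perturbed strongly convex regularizers

Suppose a regularizer is smooth and $\alpha$-strongly convex. Run COMID with $\psi$ equal to the regularizer and $\eta_t=1/t$, starting at its minimizer. Theorem 7 of Duchi et al. (2010) bounds the regret by $B_\psi(u,w_1)+G^2(1+\log T)/\alpha$. A perturbation that changes all cumulative losses by only $O(1)$ can destroy this guarantee, even if $\psi$ and the step sizes are chosen anew.

**Corollary 13** *For all sufficiently large $T$, there are two problems in dimension at most $T$ that differ only in their regularizers $r$ and $\hat r$, with the following properties. The function $\hat r$ is smooth and strongly convex, $\sup_\Omega|r-\hat r|=O(1/T)$, and*

$$C_T(\hat r)\lesssim T^{1/3}\log T,\qquad V_T(r)\lesssim T^{1/3}\log T,\qquad C_T(r)\gtrsim T^{2/3}.$$

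**Proof:** Take $d=4\lfloor T/4\rfloor$ and $N=10^5T^{1/3}$. Then Eq. (8) holds, and Theorems 3 and 8 give the claims about $r$.

Let $\hat r$ be a sufficiently fine mollification of $\tilde r$. It is $\frac1{4N}$-strongly convex and has $O(1)$ gradients on $\Omega$. By Eq. (7), it is within $21/d$ of $r$ there. The bound quoted above gives $C_T(\hat r)\lesssim N\log T$. ■

### 7.3 The worst case over regularizers

Let $\Gamma_T(v)$ be the supremum of $C_T$ over all normalized problems, in any dimension and norm, with $V_T\le v$.

**Corollary 14** *For all sufficiently large $T$ and all $0<v\le T$,*

$$\frac{\min\{vT^{1/3},\sqrt{vT}\}}{\log T}\ \lesssim\ \Gamma_T(v)\ \lesssim\ \min\{vT^{1/3},\sqrt{vT}\}.$$

**Proof:** The upper bound is Theorem 11. For the lower bound, take $d=4\lfloor T/4\rfloor$ and $N=\max\{10^5T^{1/3},v/2\}$. By Theorem 3, the problem of Section 4 has minimax regret at most $AN\log T$ for an absolute constant $A$, which we may take to be at least $8G$.

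Rescale by Eq. (3) with $b=v/(AN\log T)$ and $a=bG\le\frac14$. The resulting problem is normalized and has $V_T\le v$. By Theorem 8,

$$C_T\gtrsim b\sqrt{NT}\gtrsim\frac{v\sqrt{T/N}}{\log T}\gtrsim\frac{\min\{vT^{1/3},\sqrt{vT}\}}{\log T}.$$

■

In particular, the largest ratio $C_T/V_T$ over normalized problems is $T^{1/3}$, up to a factor $O(\log T)$. Closing this logarithmic gap remains open. Our lower bound does not cover step sizes that depend on the observed gradients. It also uses a purpose-built regularizer, and we do not know whether a polynomial gap can occur for the $\ell_1$, mixed or trace norms.

## References

I. Amir, I. Attias, T. Koren, R. Livni, and Y. Mansour. Prediction with corrupted expert advice. In *Advances in Neural Information Processing Systems*, 2020.

J. Duchi, S. Shalev-Shwartz, Y. Singer, and A. Tewari. Composite objective mirror descent. In *Conference on Learning Theory*, 2010.

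H. Fang, N. Harvey, V. Portella, and M. Friedlander. Online mirror descent and dual averaging: keeping pace in the dynamic case. *Journal of Machine Learning Research*, 23, 2022.

K. Gatmiry, J. Schneider, and S. Jegelka. Computing optimal regularizers for online linear optimization. arXiv:2410.17336, 2024.

S. Gupta, J. Moondra, and M. Singh. Block-norm geometries for online mirror descent with sparse losses. arXiv:2602.13177, 2026.

A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3):291–307, 2005.

D. Levy and J. Duchi. Necessary and sufficient geometries for gradient methods. In *Advances in Neural Information Processing Systems*, 2019.

H. B. McMahan. A survey of algorithms and analysis for adaptive online learning. *Journal of Machine Learning Research*, 18, 2017.

Y. Nesterov. Primal-dual subgradient methods for convex problems. *Mathematical Programming*, 120(1):221–259, 2009.

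F. Orabona and D. Pál. Scale-free online learning. *Theoretical Computer Science*, 716:50–69, 2018.

G. Pisier. Martingales with values in uniformly convex spaces. *Israel Journal of Mathematics*, 20:326–350, 1975.

N. Srebro, K. Sridharan, and A. Tewari. On the universality of online mirror descent. In *Advances in Neural Information Processing Systems*, 2011.

L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. *Journal of Machine Learning Research*, 11:2543–2596, 2010.
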